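\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Spb}{\mathcal{S}_{\mathrm{PB}}}
\newcommand{\Dpb}{\mathcal{D}_{\mathrm{PB}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtol}{\delta_{\mathrm{tol}}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{\LARGE \bf
ReLU Network Size of One-Step Predictive Safety Filters: A Tight Linear Bound in the Horizon for a Class of Piecewise Affine Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A predictive safety filter with horizon $N$ can be reduced to a one-step problem by replacing its predictive control barrier function (PCBF) with a neural network. This paper asks how small that network can be if the input constraints are a box and the one-step problem is solved exactly. For every continuous piecewise affine problem with rational coefficients, a $1$- or $\infty$-norm slack penalty and equally spaced tightenings, we construct a ReLU network with $O(N+\log(1/\eta))$ units whose filter attains the best PCBF decrease, and preserves the effect of safe inputs, up to an error $\eta$. A fixed system with four states shows that $\Omega(N)$ units are necessary. The constructed network is not a uniform approximation of the PCBF. Instead, it reads a backup plan from the low-order digits of the next state and evaluates that plan. The same idea applies to all Lipschitz systems if the network may call the model. On one such system it gives a safe filter from polynomially many bits and $4N$ model calls per network evaluation, whereas every approximation of the PCBF with uniform error below $1/2$ needs exponentially many bits or calls. The saving is in representation only: on that system, the exponential bound also holds for every complete deterministic implementation of a safe filter.
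\end{abstract}

\section{INTRODUCTION}
A safety filter is placed between a system and a controller that comes without guarantees, and changes the proposed input when the constraints require it. Predictive safety filters \cite{wz18} take this decision by planning $N$ steps ahead. If the state constraints are softened and increasingly tightened along the plan, the least total slack is a control barrier function (CBF), called the predictive control barrier function (PCBF) \cite{wz23}. It also steers infeasible states back to safety. The price is an $N$-step planning problem at every sampling instant.

Didier, Jacobs, Sieber, Wabersich and Zeilinger \cite{source} replace the PCBF by a neural network and predict a single step. They prove convergence to a neighborhood of the safe set when the network is uniformly close to the PCBF, and obtain such a network from the universal approximation theorem. The analysis is extended to disturbances in \cite{dz24}. The horizon then no longer appears in the online problem, but it may reappear in the size of the network, which neither work bounds. We ask for the least size of a network that makes this one-step filter work, whether or not it approximates the PCBF.

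\textit{Contributions:}
We consider box input constraints and exact global solutions of the one-step problem. We first show that the uniform error bound of \cite{source} can be relaxed: the network may overestimate the PCBF arbitrarily, provided that it is accurate somewhere on every path of a given small diameter. For Lipschitz systems with $n$ states, this is achieved by $n$ rollouts of the model and a small decoder, without data and without an exponential dependence on $n$ (Theorem~\ref{thm:lip}). For unstable systems, this decoder may need order $N^2$ units.

Our main result brings the total size down to $O(N+\log(1/\eta))$ units at accuracy $\eta$. It holds for every continuous piecewise affine (PWA) problem with rational coefficients, a $1$- or $\infty$-norm slack penalty and equally spaced tightenings (Theorem~\ref{thm:pwa}). The key step is that an optimal plan is generated by time-varying feedback gains that have only $O(N)$ bits in total. For ReLU networks the linear order is optimal in the worst case, and softplus networks need $\Omega(\sqrt N)$ units (Theorem~\ref{thm:lower}). The network can therefore not be made independent of the horizon.

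Finally, uniform approximation can be far more expensive than our construction. It needs superpolynomially many bits on a fixed PWA system unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, and exponentially many bits or model calls on a fixed Lipschitz system (Theorem~\ref{thm:exp}). The second bound also applies to the filter together with its solver, so we make no claim of a short solve time.

\textit{Related Work:}
Network sizes that guarantee closed-loop properties of approximate linear model predictive control are derived in \cite{liyou}. They are exponential in the state dimension. Polynomial sizes are known under compositional, convexity or separability assumptions \cite{kanggong,sperl1,sperl2}. Those results concern approximating a given policy, value function or Lyapunov function, which we do not require.

The closest lower bounds are from reinforcement learning. Dong et al.\ \cite{dong} construct, for each horizon, a problem with two actions whose near-optimal policies have exponentially many linear pieces. Theorem~\ref{thm:lower} carries this oscillation argument, see also \cite{telgarsky}, over to a fixed system with a continuous input. Feng and Zhong \cite{fengzhong} show that value functions and policies of simple models of growing dimension are NP-hard to compute, and Theorem~\ref{thm:exp}(i) is a fixed-dimensional version of this. To our knowledge, it was not known that a network of linear size suffices for one-step lookahead in spite of this hardness.

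Several of our tools have classical origins. Hiding information in the low-order digits of a control action goes back to Bismut \cite{bismut}. Space-filling curves are used in \cite{strongin} to reduce global optimization to one variable, and the cost of a stored plan serves as a Lyapunov function in suboptimal predictive control \cite{pannocchia}. Digit extraction by networks appears in \cite{bartlett}. The dimension count in Proposition~\ref{prop:gains} is an averaged, time-varying analogue of the delay bound for inverse systems in \cite{sain}. The examples use the simulation of stack machines in \cite{siegelmann,koiran} and a counting argument for algorithms with advice in the style of \cite{yao}.

\section{PRELIMINARIES}
We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for a $p$-norm, $(\cdot)_+$ for the componentwise positive part and $x^j$ for the $j$-th component of $x$. Consider the system
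\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),
\end{equation}
with $x\in\R^n$, input constraints $u\in\U:=[-1,1]^m$ and state constraints $c_x(x)\le0$, where $c_x:\R^n\to\R^{n_x}$. Any other input box can be rescaled to $\U$. The functions $f$, $c_x$ and the terminal function $h_f:\R^n\to\R$ are locally Lipschitz throughout.

Fix tightenings $0=\Delta_0<\dots<\Delta_{N-1}$ and a weight $\alpha_f>0$. A plan $\mathbf u\in\U^N$ generates states $x_0=x$, $x_{i+1}=f(x_i,u_i)$ and has total slack
\begin{equation}\label{eq:J}
J(x,\mathbf u):=\alpha_f(h_f(x_N))_++\sum_{i=0}^{N-1}\|(c_x(x_i)+\Delta_i\mathbf 1)_+\|.
\end{equation}
The PCBF is $h(x):=\min_{\mathbf u\in\U^N}J(x,\mathbf u)$.

\begin{definition}[Control barrier function \cite{wz23}]\label{def:cbf}
A continuous function $g$ is a CBF with domain $\mathcal D$ and safe set $\mathcal S=\{g\le0\}\subset\mathcal D$ if both sets are compact and non-empty, $\min_{u\in\U}g(f(x,u))\le0$ on $\mathcal S$, and $\min_{u\in\U}g(f(x,u))\le g(x)-\Delta g(x)$ on $\mathcal D\setminus\mathcal S$. Here $\Delta g$ is continuous on $\mathcal D$ and positive on $\mathcal D\setminus\mathcal S$.
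\end{definition}

\begin{theorem}[Theorem III.6 in \cite{wz23}]\label{thm:pcbf}
Let the sets $\{c_x\le\xi\}$, $\xi\ge0$, be compact. Let $h_f$ be a CBF with domain $\{h_f\le\gamma_f\}$, $\gamma_f>0$, whose safe set lies in $\{c_x\le-\Delta_{N-1}\mathbf 1\}$. For sufficiently large $\alpha_f$, $h$ is a CBF with domain $\Dpb:=\{h\le\alpha_f\gamma_f\}$ and safe set $\Spb:=\{h=0\}$.
\end{theorem}

We work in the setting of Theorem~\ref{thm:pcbf}. Given a continuous function $\hat h$, a tolerance $\dtol\ge0$ and a proposed input $u_p$, the maximum decrease filter of \cite{source} applies a solution of
\begin{subequations}\label{eq:filter}
\begin{align}
\min_{u\in\U}\;\;&\|u_p-u\|\\
\text{s.t.}\;\;&\hat h(f(x,u))\le\min_{v\in\U}\hat h(f(x,v))+\dtol .
\end{align}
\end{subequations}
Its analysis in \cite{source} rests on the following condition.

\begin{assumption}\label{ass:uniform}
$|\hat h(x)-h(x)|\le\epsilon_h$ for all $x\in\Dpb$.
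\end{assumption}

We judge $\hat h$ by the filter that it produces.

\begin{definition}[Accurate filter]\label{def:acc}
Let $\eta\in(0,1]$. The filter \eqref{eq:filter} is $\eta$-accurate if for all $x\in\Dpb$, all $u_p$ and every solution $\hat u$:
\begin{enumerate}
\item[(a)] $h(f(x,\hat u))\le\min_{u\in\U}h(f(x,u))+\eta$,
\item[(b)] if $u_p\in\U$ and $f(x,u_p)\in\Spb$, then $|f(x,\hat u)-f(x,u_p)|\le\eta$.
\end{enumerate}
\end{definition}

Property (b) expresses permissiveness. Property (a) gives convergence to a neighborhood of $\Spb$, as in \cite[Theorem 2]{source}. Indeed, let $0<\theta\le\alpha_f\gamma_f$ and choose $\eta\le\theta/2$ such that $\Delta h\ge2\eta$ on the compact set $\Dpb\cap\{h\ge\theta/2\}$. On this set $h$ drops by at least $\eta$ per step, and from the rest of $\Dpb$ its next value is at most $\theta$. Every trajectory from $\Dpb$ thus enters $\{h\le\theta\}$ in finite time and stays there.

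Choose $M\ge1$ such that $\Y:=[-M,M]^n$ contains $f(\Dpb\times\U)$. Let $\Lambda\ge1$ be a Lipschitz constant of $J$ on $\Y\times\U^N$ with respect to $|\cdot|$. Then $h$ is $\Lambda$-Lipschitz on $\Y$ and vanishes somewhere in $\Y$, so that $h\le H:=2M\Lambda$ on $\Y$. We set
\begin{equation}\label{eq:beta}
\beta:=\log_2(H/\eta)\ge1 .
\end{equation}
If $f$, $c_x$, $h_f$ are fixed and globally Lipschitz and $\alpha_f$, $\gamma_f$ are fixed, then $M$ can be chosen independent of $N$ and $\Lambda=2^{O(N)}$. In this case $\beta=O(N+\log(1/\eta))$.

A network is an ordered list of units, each of which applies the activation to an affine function of the inputs and of earlier units. Its output is an affine function of the inputs and units, and its depth is the length of the longest chain of units. The activation is either the ReLU $(t)_+$ or the softplus $\log(1+e^t)$ used in \cite{source}. PWA functions are always continuous and have finitely many pieces. Every such function is computed by a ReLU network \cite{arora}. We call it rational if its polyhedral pieces and its affine maps have rational coefficients.

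\section{BARRIER NETWORKS WITHOUT REGRESSION}
We first identify what the filter \eqref{eq:filter} needs from $\hat h$. We then meet this requirement by decoding a plan from the next state. Lastly, we compress the plan to $O(N)$ bits for PWA systems.

\subsection{Accuracy along paths}
Since \eqref{eq:filter} minimizes over a connected set of next states, overestimates do no harm as long as accurate values are close by. A path is a continuous map from $[0,1]$ to $\Y$, and its diameter is measured in $|\cdot|$.

\begin{assumption}\label{ass:path}
The function $\hat h$ is continuous on $\Y$ and $\hat h\ge h-\epsilon$ there. Every path of diameter at least $r>0$ contains a point at which $\hat h\le h+\epsilon$.
\end{assumption}

For continuous $\hat h$, a uniform error bound $\epsilon$ on $\Y$ implies Assumption~\ref{ass:path} for every $r$.

\begin{proposition}\label{prop:path}
If Assumption~\ref{ass:path} holds with $\epsilon\le\eta/6$ and $\Lambda r\le\eta/6$, then the filter \eqref{eq:filter} with $\dtol=\eta/2$ is $\eta$-accurate.
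\end{proposition}
\begin{proof}
Let $\hat u$ solve \eqref{eq:filter}, and suppose that $u\in\U$ satisfies $|f(x,\hat u)-f(x,u)|>r$. Follow the segment from $u$ to $\hat u$ until the next state is first at distance $r$ from $f(x,u)$. These next states form a path of diameter at least $r$ on which $h\le h(f(x,u))+\Lambda r$. The segment therefore contains an input $v\neq\hat u$ with
\begin{equation}\label{eq:v}
\hat h(f(x,v))\le h(f(x,u))+\eta/3 .
\end{equation}

For (a), let $u$ minimize $h(f(x,\cdot))$. If $|f(x,\hat u)-f(x,u)|\le r$, the claim follows from the Lipschitz bound. Otherwise, \eqref{eq:v} gives
\[
h(f(x,\hat u))\le\hat h(f(x,v))+\dtol+\epsilon\le h(f(x,u))+\eta .
\]

For (b), take $u=u_p$ and suppose that the distance exceeds $r$. As $\hat h\ge-\eta/6$ on $\Y$, the input $v$ in \eqref{eq:v} is feasible in \eqref{eq:filter}. It is closer to $u_p$ than $\hat u$, which is a contradiction. The distance is thus at most $r\le\eta$.
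\end{proof}

\subsection{Reading a plan from the next state}
Every plan certifies an upper bound on $h$. We encode such certificates in one real number.

\begin{definition}[Verifier]\label{def:ver}
A continuous function $V:\Y\times[0,1]\to\R$ is a verifier with radius $r\in(0,\eta/(12\Lambda)]$ if
\begin{enumerate}
\item[(V1)] $V(y,s)\ge h(y)$ for all $y$ and $s$,
\item[(V2)] for each $y^\circ\in\Y$ there is an $s^\circ$ such that $V(y,s^\circ)\le h(y^\circ)+\eta/12$ for all $y\in\Y$ with $|y-y^\circ|\le r$.
\end{enumerate}
\end{definition}

Let $\tau(s):=1-|2s-1|$ be the tent map. Its $b$-th iterate $\tau^b$ takes $2b$ ReLU units and maps each dyadic interval $[j2^{-b},(j+1)2^{-b}]\subseteq[0,1]$ onto $[0,1]$. For any such intervals $I_0,\dots,I_{d-1}$, choosing preimages from the last interval to the first gives an $s$ with
\begin{equation}\label{eq:digits}
\tau^{jb}(s)\in I_j,\qquad j=0,\dots,d-1 .
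\end{equation}

\begin{proposition}\label{prop:ver}
Let $V$ be a verifier with radius $r$, and let $b_0:=\lceil\log_2(4M/r)\rceil$. Then
\begin{equation}\label{eq:hhat}
\hat h(y):=\min_{1\le j\le n}V\Big(y,\;\tau^{b_0}\Big(\frac{y^j+M}{2M}\Big)\Big)
\end{equation}
satisfies Assumption~\ref{ass:path} with this $r$ and $\epsilon=\eta/6$.
\end{proposition}
\begin{proof}
By (V1), $\hat h\ge h$. A path of diameter at least $r$ has a subpath of diameter exactly $r$. Pick $y^\circ$ on this subpath and take $s^\circ$ from (V2). For some $j$, the values $(y^j+M)/(2M)$ along the subpath cover an interval of length $r/(2M)\ge2^{1-b_0}$, and hence a dyadic interval of length $2^{-b_0}$. At some point $y$ of the subpath, the second argument of $V$ in \eqref{eq:hhat} therefore equals $s^\circ$. There,
\[
\hat h(y)\le h(y^\circ)+\eta/12\le h(y)+\Lambda r+\eta/12\le h(y)+\eta/6 .
\]
\end{proof}

\begin{theorem}\label{thm:lip}
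In the setting of Theorem~\ref{thm:pcbf}, for every $\eta\in(0,1]$ there is a function $\hat h$, composed of $n$ evaluations of $J$ and $O(nmN\beta)$ ReLU units, for which the filter \eqref{eq:filter} with $\dtol=\eta/2$ is $\eta$-accurate. The implied constant is absolute.
\end{theorem}
\begin{proof}
Let $r:=\eta/(12\Lambda)$, so that $b_0=O(\beta)$ and $2^{1-b_0}\le r$. Define the plan $\mathbf u(s):=(2\tau^{jb_0}(s)-1)_{j=0}^{mN-1}\in\U^N$ and $V(y,s):=J(y,\mathbf u(s))$. Property (V1) holds by the definition of $h$. By \eqref{eq:digits}, some $\mathbf u(s^\circ)$ lies within $r$ of an optimal plan for $y^\circ$, which gives (V2). Propositions~\ref{prop:ver} and~\ref{prop:path} complete the proof.
\end{proof}

In particular, suppose that $f$, $c_x$, $h_f$ are ReLU networks with at most $W_0$ units and that \eqref{eq:J} uses the $1$- or $\infty$-norm. Then $\hat h$ is a ReLU network with $O(nN(W_0+n_x+m\beta))$ units.

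\subsection{Linear size for piecewise affine systems}
For unstable systems $\beta$ is of order $N$, because early inputs must be specified to order $N$ digits. Theorem~\ref{thm:lip} then gives order $N^2$ units. To do better, we encode feedback gains instead of inputs.

\begin{assumption}\label{ass:pwa}
The functions $f$, $c_x$, $h_f$ are rational PWA, \eqref{eq:J} uses the $1$- or $\infty$-norm, and $\Delta_i=i\Delta_1$ for some real $\Delta_1>0$.
\end{assumption}

In this subsection, constants depend only on $f$, $c_x$ and $h_f$. We use the extended state $z_i:=(1,\Delta_1,\Delta_i,x_i)\in\R^{n+3}$.

\begin{proposition}\label{prop:gains}
Under Assumption~\ref{ass:pwa} there is an integer constant $C\ge1$ with the following property. Every initial state has an optimal plan that satisfies
\[
q_iu_i=P_iz_i,\qquad i=0,\dots,N-1,
\]
for integers $q_i\ge1$ and integer matrices $P_i$. Moreover, $q_i$ and the entries of $P_i$ are at most $2^{C\ell_i}$ in absolute value, for integers $\ell_i\ge1$ with
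\begin{equation}\label{eq:sumell}
\sum_{i=0}^{N-1}\ell_i\le(n+1)N .
\end{equation}
\end{proposition}
\begin{proof}
\emph{An optimal vertex.} Regard the last $n+2$ components of $z$ as variables. The next extended state, the stage cost in \eqref{eq:J} and $(h_f(f(x,u)))_+$ are rational PWA functions of $(z,u)$ that do not depend on $N$ or $\alpha_f$. Cover $\{z^1=1\}\times\U$ by finitely many closed rational polyhedra, called cells, on which all three are affine. Since $z^1=1$, the affine maps and the inequalities of the cells can be written as linear ones.

Take an optimal plan and, for each stage $i$, a cell containing $(z_i,u_i)$. The plans that follow these cells from the given initial state form a polytope on which $J$ is affine. Replace the plan by an optimal vertex of this polytope. It satisfies
\begin{equation}\label{eq:stage}
z_{i+1}=A_iz_i+B_iu_i,\qquad E_iz_i+G_iu_i=0,
\end{equation}
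where the second equation collects the active inequalities of the $i$-th cell. The matrices come from a fixed finite set of rational matrices.

Now regard \eqref{eq:stage} as a homogeneous linear system. Its only solution on stages $0,\dots,N-1$ with $z_0=0$ is zero. Otherwise, small multiples of a nonzero solution, of either sign, could be added to the vertex without leaving the polytope. Note also that in a solution that starts from $z=0$, the first three components of $z$ remain zero.

\emph{Lookahead lengths.} Let $\ell_i$ be the least $\ell\ge1$ such that $z_i=0$ and the equations of stages $i,\dots,i+\ell-1$ force $u_i=0$. A solution with $z_i=0$ can be extended by zero to the earlier stages, so $\ell_i$ exists and $\ell_i\le N-i$.

Fix $t\in\{1,\dots,N-1\}$ and let $\mathcal I_t:=\{i\mid i<t<i+\ell_i\}$. For each $i\in\mathcal I_t$, stages $i,\dots,t-1$ have a solution with $z_i=0$ and $u_i\ne0$. Extend these solutions by zero back to stage $0$. They are linearly independent, because their first nonzero inputs occur at different stages. Their final states $z_t$ lie in an $n$-dimensional space. If $\mathcal I_t$ had more than $n$ elements, a nonzero combination would have $z_0=z_t=0$. Extended by zero to the later stages, it would be a nonzero solution on all stages, which is impossible. Each $\mathcal I_t$ thus has at most $n$ elements. Since $i$ belongs to exactly $\ell_i-1$ of these sets, \eqref{eq:sumell} follows.

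\emph{Gains.} Multiply the equations of stages $i,\dots,i+\ell_i-1$ by a fixed common denominator and write them as $\Gamma w=\Theta z_i$, where $w=(u_i,z_{i+1},\dots,u_{i+\ell_i-1},z_{i+\ell_i})$. The integer matrix $[\Gamma\;\Theta]$ has $O(\ell_i)$ columns, and its rows have bounded Euclidean norm. For the state $z_i$ of the optimal vertex, this system is solvable, and by the definition of $\ell_i$ all its solutions have the same $u_i$.

Let $\Gamma_0$ be a nonsingular submatrix of $\Gamma$ of order $\operatorname{rank}\Gamma$. There is a solution whose entries outside the columns of $\Gamma_0$ vanish. Applying Cramer's rule to it gives $q_iu_i=P_iz_i$, where $q_i=|\det\Gamma_0|$ and each entry of $P_i$ is zero or, up to sign, a minor of $[\Gamma\;\Theta]$. By Hadamard's inequality, these minors are at most $2^{O(\ell_i)}$ in absolute value.
\end{proof}

The lengths $\ell_i$ depend on the state, and a ReLU network cannot divide by a variable $q_i$. We address both points with a network that executes an encoded list of instructions in homogeneous coordinates.

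\begin{theorem}\label{thm:pwa}
In the setting of Theorem~\ref{thm:pcbf}, let Assumption~\ref{ass:pwa} hold and let $\eta\in(0,1]$. There is a ReLU network $\hat h$ with $O(N+\beta)$ units and nonzero weights for which the filter \eqref{eq:filter} with $\dtol=\eta/2$ is $\eta$-accurate. The same holds for softplus networks. The implied constant depends only on $f$, $c_x$ and $h_f$. For fixed $\alpha_f$ and $\gamma_f$, the size is $O(N+\log(1/\eta))$.
\end{theorem}
\begin{proof}
We construct a verifier of size $O(N+\beta)$ whose radius satisfies $\log(M/r)=O(N+\beta)$.

\emph{Instructions.} Let $\zeta_i:=(z_i,\kappa_i)$, where $\kappa_i$ is the sum of the first $i$ stage costs, and use $\Delta_i=i\Delta_1$ for all $i\ge0$. Let $\operatorname{sat}$ denote saturation to $\U$. The update $\zeta_{i+1}=F(\zeta_i,u)$ under the input $\operatorname{sat}(u)$ is a fixed PWA map, and hence a fixed ReLU network. Multiplying all its biases by the first component of $\zeta$ extends it to a ReLU network with
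\[
F(q\zeta,qu)=qF(\zeta,u),\qquad q>0 .
\]
We use registers $g,g'\in\R^{n+4}$ and $v\in\R^m$, initialized to $g=(1,\Delta_1,0,y,0)$, $g'=0$ and $v=0$. There are finitely many instructions,
\begin{align*}
\textsc{digit}(\sigma,\Sigma):&\quad g'\gets2g'+\sigma g,\quad v\gets2v+\Sigma g,\\
\textsc{step}:&\quad g\gets F(g+g',v),\quad g'\gets0,\quad v\gets0,
\end{align*}
with $\sigma\in\{0,1\}$ and $\Sigma\in\{-1,0,1\}^{m\times(n+4)}$. By induction, after any list of instructions that contains $i$ steps, we have $g=q\zeta_i$ and $g'=q'\zeta_i$. Here $q\ge1$ and $q'\ge0$ are integers, and $\zeta_i$ is reached from $y$ under some inputs in $\U$.

Define
\begin{gather*}
b:=\lceil\log_2(24H/\eta)\rceil,\qquad B:=C(n+1)N+b,\\
L:=C(n+1)N+2N+B .
\end{gather*}
A program is a list of $L$ instructions. At its end $g+g'=Q\zeta_i$ for some $Q\ge1$ and $i\ge0$. With $\lambda:=2^{-B}Q$, its output is
\begin{equation}\label{eq:V0}
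V_0:=\lambda\big(\kappa_i+\alpha_f(h_f(x_i))_+\big)+H(1-\lambda)_++HQ|i-N| .
\end{equation}
This is a ReLU network of constant size in $g+g'$, because $(h_f)_+$ can be made homogeneous like $F$ and $Q|i-N|=|Q\Delta_i-NQ\Delta_1|/\Delta_1$.

\emph{Every program gives an upper bound.} All terms in \eqref{eq:V0} are nonnegative. If $i\ne N$, then $V_0\ge H\ge h(y)$. If $i=N$, the first term is $\lambda$ times the cost of a plan, so that $V_0\ge\lambda h(y)+(1-\lambda)_+h(y)\ge h(y)$.

\emph{Some program is nearly exact.} Given $y^\circ$, take $q_i$, $P_i$, $\ell_i$ from Proposition~\ref{prop:gains}. For $i=0,\dots,N-1$, load $g'=(q_i-1)g$ and $v=[P_i\;0]g$ with $C\ell_i+1$ digit instructions, following the signed binary expansions from the leading digit, and then execute a step. This applies the feedback $u_i=\operatorname{sat}(P_iz_i/q_i)$ and multiplies $q$ by $q_i$. After $N$ steps, $q\le2^{C(n+1)N}$ by \eqref{eq:sumell}. Use $B$ further digit instructions to load $g'=(\lceil2^B/q\rceil-1)g$, which makes $1\le\lambda\le1+2^{-b}$. At most $L$ instructions have been used, and we pad the beginning with $\textsc{digit}(0,0)$.

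From $y^\circ$, this feedback reproduces the optimal plan. The feedback and the closed-loop map of stage $i$ have Lipschitz constants $2^{O(\ell_i)}$. By \eqref{eq:sumell}, the plan generated from $y$ is therefore within $K|y-y^\circ|$ of that optimal plan, where $1\le K=2^{O(N)}$ does not depend on $y^\circ$. Set $r:=\eta/(48\Lambda K)$. For $y\in\Y$ with $|y-y^\circ|\le r$,
\begin{equation}\label{eq:complete}
V_0\le(1+2^{-b})\big(h(y^\circ)+\eta/48\big)\le h(y^\circ)+\eta/12 .
\end{equation}

\emph{Decoding the program.} Assign to the instructions $\rho$ pairwise disjoint dyadic intervals $I_\rho$ of a constant length $2^{-b_1}$, together with pairwise disjoint closed intervals $I'_\rho$ that contain them in their interiors. Let $d_\rho(t)$ be the distance from $t$ to $I'_\rho$. Let $\varphi\ge0$ be a PWA function that is $0$ on all $I_\rho$ and $1$ outside the union of the $I'_\rho$. Put $t_j:=\tau^{jb_1}(s)$ for $j=0,\dots,L-1$.

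Let $R_\rho$ be the register contents that instruction $\rho$ would produce from the current ones. Block $j$ of the network replaces the registers by
\begin{equation}\label{eq:gate}
\sum_\rho\Big[(R_\rho-Zd_\rho(t_j)\mathbf 1)_+-(-R_\rho-Zd_\rho(t_j)\mathbf 1)_+\Big].
\end{equation}
A summand equals $R_\rho$ if $d_\rho(t_j)=0$ and vanishes if $Zd_\rho(t_j)\ge|R_\rho|$. The registers are bounded over all $y\in\Y$ and all lists of at most $L$ instructions. For large $Z$, the blocks thus execute a program exactly whenever every $t_j$ lies in some $I'_\rho$. Define
\[
V(y,s):=(V_0)_++H\sum_{j=0}^{L-1}\varphi(t_j).
\]
Either a program is executed exactly or $V\ge H$, so (V1) holds. By \eqref{eq:digits}, every program is selected by some $s^\circ$ with all $\varphi(t_j)=0$, so \eqref{eq:complete} gives (V2).

Each block has constant size, and both $L$ and $b_0$ are $O(N+\beta)$. Hence \eqref{eq:hhat} is a ReLU network of the stated size, and Propositions~\ref{prop:ver} and~\ref{prop:path} apply.

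\emph{Softplus.} Build the ReLU network for $\eta/2$, so that Assumption~\ref{ass:path} holds with $\epsilon=\eta/12$. Replace each $(t)_+$ by $k^{-1}\log(1+e^{kt})$. For large $k$ the output changes by at most $\eta/12$ on $\Y$, and Proposition~\ref{prop:path} applies again.
\end{proof}

\begin{remark}
The digits matter only inside the optimization problem. Definition~\ref{def:acc}(a) is stated in terms of $h$, so the physical system need not reach the encoded state exactly. A disturbance $w$ on the next state that keeps it in $\Y$ adds at most $\Lambda|w|$ to $h$, as it does for the exact PCBF. However, $\hat h$ can oscillate on exponentially small scales, and nothing is claimed for local solutions of \eqref{eq:filter} or for fixed-precision arithmetic.
\end{remark}

\section{WORST-CASE EXAMPLES}
The examples have four states and one input, and their dynamics and constraints do not depend on $N$. The lower bounds use only a weak requirement. We call a filter \emph{weakly safe} if $c_x(x(k))<1$ at all times, for every $x(0)\in\Spb$ and all proposed inputs.

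\paragraph*{System}
Encode a binary word $w=w_1\dots w_k$ as
\[
\code w:=\sum_{j=1}^k(2w_j+1)4^{-j}.
\]
The code lies in $\{0\}$, $[1/4,1/2]$ or $[3/4,1]$ according to whether $w$ is empty, starts with $0$ or starts with $1$. Pushing or popping a given first symbol is an affine map of the code.

Consider a machine with two stacks and finitely many control states, which we label by distinct rationals $p\in[1/2,1]$. A move depends on the control state, on the top symbols or emptiness of the stacks, and on a choice bit. It accepts, rejects, or updates the control state and pushes or pops at most one symbol per stack. The configuration $(p,w,w')$ has code $(p,\code w,\code{w'},0)\in\R^4$. Inputs $u\in[-1,-1/2]$ stand for the choice bit $0$, and inputs $u\in[1/2,1]$ for the bit $1$.

Let $e_j$ denote the unit vectors. Let $f_0(x^1,x^2,x^3,u)$ return the code of the next configuration, $0$ on acceptance and $3e_4$ on rejection, and let $f_0=0$ on $[-1/4,1/4]^3\times\U$. This prescribes affine maps on finitely many disjoint compact boxes. Formula \eqref{eq:gate}, with $d_\rho$ the distances to these boxes, extends $f_0$ to a rational PWA map. We replace its fourth component by the positive part and set
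\begin{equation}\label{eq:plant}
f(x,u):=f_0+3\min\{1,\;2(1-|u|),\;(4x^1-1)_+\}\,e_4 .
\end{equation}
The constraints and design parameters are
\begin{equation}\label{eq:design}
\begin{gathered}
c_x(x)=|x|-2,\qquad h_f(x)=|x|-1/8,\\
\gamma_f=1/8,\qquad\alpha_f=16,\qquad\Delta_i=i/N .
\end{gathered}
\end{equation}

For $x\in\Dpb=\{h\le2\}$, an optimal plan ends in $|x_N|\le1/4$, and such states are mapped to $0$. Shifting the plan by one step adds no new slack and replaces each remaining slack $\xi$ by $(\xi-1/N)_+$. Hence
\begin{equation}\label{eq:decrease}
\min_{u\in\U}h(f(x,u))\le(h(x)-1/N)_+ ,
\end{equation}
and the conclusion of Theorem~\ref{thm:pcbf} holds. By \eqref{eq:decrease}, a $(1/N)$-accurate filter keeps $c_x\le h\le1/N$ from $\Spb$. It is thus weakly safe for $N\ge2$. We use two further facts.
\begin{enumerate}
\item[(M1)] Let the first three components of $x$ encode a configuration and let $c_x(f(x,u))<1$. Then $|u|>1/2$, the system makes the move selected by $u$, and this move does not reject.
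\item[(M2)] Let $x$ be the code of a configuration from which all computations halt within $N-1$ moves. Then $h(x)=0$ if one of them accepts, and $1\le h(x)\le2$ otherwise. In both cases $x\in\Dpb$.
\end{enumerate}
Fact (M1) holds because $|u|\le1/2$ and rejection both make the fourth component at least $3$. For (M2), inputs $\pm1$ follow any computation through states with $|x|\le1$, which need no slack. The trajectory then moves to $0$, either directly or through $3e_4$, which costs at most $2$. The lower bound follows from (M1).

\paragraph*{Network Size}
The first machine stores its first choice bit $\sigma$ in a control state $p_\sigma$, leaving the stacks unchanged. It then empties the first stack, and accepts if the last symbol removed equals $\sigma$. Otherwise it rejects.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:plant}, \eqref{eq:design} for this machine and $N\ge4$. Let $\hat h$ be a network with $W$ units, depth $D$ and arbitrary real weights, such that \eqref{eq:filter} is weakly safe for some $\dtol\ge0$. For the ReLU activation,
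\begin{equation}\label{eq:lower}
(W+2)^2\min\{4^W,(W+1)^{4D}\}\ge2^{N-3}-1 .
\end{equation}
For the softplus activation, $W=\Omega(\sqrt N)$. In particular, the least number of ReLU units that gives a weakly safe filter is $\Theta(N)$, and at any fixed depth it is at least exponential in $N$.
\end{theorem}
\begin{proof}
Let $k:=N-3$. Start the machine with a word $w$ of length $k$ on the first stack and an empty second stack. It halts after $k+2$ moves and can accept, so the code $x$ of this configuration lies in $\Spb$. Define
\[
\hat h_\sigma(y,v):=\hat h(p_\sigma,y,0,v),\qquad\mu_\sigma(y):=\min_{0\le v\le3}\hat h_\sigma(y,v).
\]
The next states with choice bit $\sigma$ are exactly $(p_\sigma,\code w,0,v)$ with $v\in[0,3]$. Any minimizer of $\hat h(f(x,\cdot))$ is applied by \eqref{eq:filter} if it is proposed. By weak safety and (M1), every minimizer thus selects the bit $w_k$, so that $\mu_{w_k}(\code w)<\mu_{1-w_k}(\code w)$.

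The codes $y_1<\dots<y_{2^k}$ of these words are in lexicographic order, in which $w_k$ alternates. The continuous function $\mu:=\mu_0-\mu_1$ therefore alternates in sign at the $y_j$. For every sufficiently small $|t|$, the equation $\mu(y)=t$ has a solution in each of the $2^k-1$ intervals $(y_j,y_{j+1})$.

\emph{ReLU.} An activation pattern records which units have a nonnegative argument. The number of patterns of $\hat h_\sigma$ on the $(y,v)$-plane is at most $\Pi:=\min\{2^W,(W+1)^{2D}\}$. The second bound holds because, given the pattern of the earlier layers, the arguments in the next layer are affine, and $W$ affine functions have at most $(W+1)^2$ patterns in the plane.

Each pattern defines a closed polygon, given by $W$ inequalities and $0\le v\le3$, on which $\hat h_\sigma$ is affine. For fixed $y$, the minimum over the polygon is attained where one of these $W+2$ inequalities with a nonzero coefficient of $v$ is tight. So $\mu_\sigma$ agrees at every $y$ with one of $\Pi(W+2)$ affine functions, and $\mu$ with one of $\Pi^2(W+2)^2$. Choose $t$ different from the constant ones among them. Each of the others contributes at most one solution of $\mu(y)=t$, which proves \eqref{eq:lower}. The matching upper bound is Theorem~\ref{thm:pwa} with $\eta=1/N$.

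\emph{Softplus.} Let $\mathcal Z\subset\R^3$ be the set of all $(y,v_0,v_1)$ with
\begin{gather*}
\hat h_0(y,v_0)-\hat h_1(y,v_1)=t,\\
v_\sigma(3-v_\sigma)\,\partial_v\hat h_\sigma(y,v_\sigma)=0,\quad\sigma=0,1 .
\end{gather*}
The analytic functions $\hat h_\sigma(y_j,\cdot)$ have at most countably many critical values. We can thus choose a small $t$ such that $\mathcal Z$ misses all planes $y=y_j$. Every solution of $\mu(y)=t$, together with its minimizers $v_0,v_1$, gives a point of $\mathcal Z$. So $\mathcal Z$ has at least $2^k-1$ connected components.

Recall that a Pfaffian chain is a list of analytic functions, each of whose partial derivatives is a polynomial in the variables, the function itself and its predecessors. We use Khovanskii's bound \cite[Corollary 3.3]{gv} in the following form. Consider a chain of length $\ell$ on $\R^3$ and a system of polynomial equations in the variables and the chain, with all polynomials of degree at most $d$. Its solution set has at most $2^{\ell^2}(10d)^{\ell+3}$ connected components. The logistic and softplus values of the units in $\hat h_0$ and $\hat h_1$ form such a chain for $\mathcal Z$, with $\ell=4W$ and $d=W+2$. Hence $2^k-1\le2^{O(W^2+1)}$.
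\end{proof}

\paragraph*{Regression and Online Computation}
We finally compare the constructions with Assumption~\ref{ass:uniform}. To cover all regression methods, fix any rule that assigns deterministic procedures to finite bit strings, such as a programming language or a file format for networks. A procedure may compute without limit on real numbers, but it has access to $f$ only by evaluating it. Its description may depend arbitrarily on $f$ and $N$, so that offline training is free.

\begin{theorem}\label{thm:exp}
Consider the design \eqref{eq:design}.
\begin{enumerate}
\item[(i)] There is a rational PWA system \eqref{eq:plant} with the following property. If for every $N$ a ReLU network with rational weights and total bit length polynomial in $N$ satisfies Assumption~\ref{ass:uniform} with $\epsilon_h<1/2$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item[(ii)] There is a globally Lipschitz system with $n=4$ and $m=1$, satisfying \eqref{eq:decrease}, for which the following holds for all large $N$. Let a procedure have a description of $S$ bits and evaluate $f$ at most $T$ times per call. If it computes a function satisfying Assumption~\ref{ass:uniform} with $\epsilon_h<1/2$, or a weakly safe filter $(x,u_p)\mapsto u\in\U$, then $S+T\ge2^{N/4}$.
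\end{enumerate}
\end{theorem}
\begin{proof}
(i) Two stacks simulate a tape, so there is a machine whose computations all halt in polynomial time and which can accept exactly the satisfiable Boolean formulas. For a formula $w$, take $N$ polynomial in its length so that (M2) applies. Then $w$ is satisfiable if and only if $\hat h<1/2$ at the code of the initial configuration. A rational ReLU network can be evaluated exactly in time polynomial in its bit length and that of its argument. The networks therefore serve as polynomial advice for satisfiability.

(ii) \emph{The system.} Let $\chi$ map binary words to $\{0,1\}$. We add a query move that appends $\chi(w)$ at the bottom of the first stack $w$. For each nonempty word $w$, of length $\ell$ say, take a triangular bump centered at $\code w$ with half-width $4^{-\ell-2}$ and height $(2\chi(w)+1)4^{-\ell-1}$. The code of any other word of length at least $\ell$ is at distance at least $4^{-\ell-1}$ from $\code w$. The bumps thus have disjoint supports, and their sum $\omega$ is bounded and $12$-Lipschitz.

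Build \eqref{eq:plant} with a query state that leaves the stacks unchanged, and add $\psi(x^1)\omega(x^2)e_2$ to $f$. Here $\psi$ is a triangular bump that is $1$ at the query state and vanishes at the other control states and on $[-1/4,1/4]$. The resulting system is globally Lipschitz and performs the query move, and \eqref{eq:decrease}, (M1) and (M2) remain valid. An evaluation of $f$ depends on at most one value $\chi(w)$, where $w$ is determined by the argument.

The machine starts with $a\in\{0,1\}^k$ on the first stack and $k$ ones on the second. For each of these ones, it pops it and pushes the choice bit onto the first stack. It then enters the query state, queries, empties the first stack, and accepts if and only if the last symbol removed is $1$. This takes $3k+4$ moves. For every $k\ge1$ and $a\in\{0,1\}^k$, draw $\nu(a)\in\{0,1\}^k$ independently and uniformly. Let $\chi$ equal $1$ exactly on the concatenations $\nu(a)a$. For $k=\lfloor(N-5)/3\rfloor$, all $K:=2^k$ initial codes lie in $\Spb$.

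\emph{From procedures to search algorithms.} By (M1), the first $k$ inputs of a weakly safe filter with $u_p=0$ reveal $\nu(a)$. By (M2), a function satisfying Assumption~\ref{ass:uniform} also reveals $\nu(a)$, if at each of the $k$ moves we take the input $\pm1$ whose next state has the smaller value. These $k$ moves do not depend on $\chi$. After reading $\chi$ once more at the word found, either method has read the entry $\chi(\nu(a)a)$, using at most $2kT+1$ reads in total.

For each $k$, every bit string thus defines two search algorithms. Each runs through all $a\in\{0,1\}^k$, and we cut it off after $\lfloor K/12\rfloor$ reads per word $a$. We say that it succeeds if it reads all $K$ entries $\chi(\nu(a)a)$.

\emph{Counting.} Fix one algorithm and the values of $\chi$ on words of length other than $2k$. Ignoring repetitions, it reads at most $K^2/12$ words of length $2k$. If it succeeds, exactly $K$ of the answers are ones. Their positions in the sequence of answers determine $\nu$ on $\{0,1\}^k$, since the algorithm can be rerun from them. It therefore succeeds for at most
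\[
\binom{\lfloor K^2/12\rfloor}{K}\le\Big(\frac{eK}{12}\Big)^K\le4^{-K}K^K
\]
of the $K^K$ choices of $\nu$. The strings of at most $K-2$ bits define fewer than $2^K$ algorithms, so the probability that one of them succeeds is at most $2^{-K}$.

Since $\sum_{k\ge1}2^{-2^k}<1$, there is a single $\chi$ for which none succeeds for any $k$. For the corresponding system, $S\ge K-1$ or $2kT+1>K/12$. As $K\ge2^{(N-7)/3}$, the claim follows.
\end{proof}

On the system in (i), Theorem~\ref{thm:pwa} gives a $(1/N)$-accurate filter with $O(N)$ units, and the explicit ReLU network of Theorem~\ref{thm:lip} has polynomial bit length. On the system in (ii), the function $\hat h$ of Theorem~\ref{thm:lip} with $\eta=1/N$ evaluates $f$ only $4N$ times and has polynomial length in any standard encoding. Assumption~\ref{ass:uniform} is thus exponentially more demanding there than what \eqref{eq:filter} needs.

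\begin{remark}
A solver for \eqref{eq:filter}, combined with this $\hat h$, is a weakly safe filter and is subject to Theorem~\ref{thm:exp}(ii). The difficulty of planning has moved into a problem with one variable and one constraint. The numbers of variables and constraints therefore do not by themselves bound the online cost, even when the barrier function is cheap to store and to evaluate.
\end{remark}

\section{CONCLUSION}
We determined the worst-case dependence on the horizon of the ReLU network in the exactly solved one-step filter of \cite{source}. It is linear for rational PWA problems with box input constraints, a $1$- or $\infty$-norm slack penalty and equally spaced tightenings. The network that attains this order evaluates a plan stored in the digits of the next state, and it exists even where uniform approximation of the PCBF is intractable. For Lipschitz systems that are accessed through model evaluations, no deterministic weakly safe filter avoids an exponential worst-case cost in memory or in evaluations. Our bounds leave a gap between $\sqrt N$ and $N$ for softplus networks. They also leave open whether linear size suffices for irrational coefficients or general tightenings.

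\begin{thebibliography}{99}
\bibitem{wz18} K. P. Wabersich and M. N. Zeilinger, ``Linear model predictive safety certification for learning-based control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.
\bibitem{wz23} K. P. Wabersich and M. N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' \emph{IEEE Trans. Automatic Control}, vol. 68, no. 5, pp. 2638--2651, 2023.
\bibitem{source} A. Didier, R. C. Jacobs, J. Sieber, K. P. Wabersich, and M. N. Zeilinger, ``Approximate predictive control barrier functions using neural networks: A computationally cheap and permissive safety filter,'' arXiv:2211.15104, 2022.
\bibitem{dz24} A. Didier and M. N. Zeilinger, ``Approximate predictive control barrier function for discrete-time systems,'' arXiv:2411.11610, 2024.
\bibitem{liyou} X. Li and K. You, ``ReLU networks for model predictive control: Network complexity and performance guarantees,'' arXiv:2601.16764, 2026.
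\bibitem{kanggong} W. Kang and Q. Gong, ``Neural network approximations of compositional functions with applications to dynamical systems,'' arXiv:2012.01698, 2020.
\bibitem{sperl1} M. Sperl, J. Mysliwitz, and L. Gr\"une, ``On the existence and neural network representation of separable control Lyapunov functions,'' \emph{Automatica}, vol. 182, 112517, 2025.
\bibitem{sperl2} M. Sperl, L. Saluzzi, D. Kalise, and L. Gr\"une, ``Separable approximations of optimal value functions and their representation by neural networks,'' arXiv:2502.08559, 2025.
\bibitem{dong} K. Dong et al., ``On the expressivity of neural networks for deep reinforcement learning,'' arXiv:1910.05927, 2019.
\bibitem{telgarsky} M. Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proc. Conf. Learning Theory}, 2016.
\bibitem{fengzhong} G. Feng and H. Zhong, ``Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity,'' arXiv:2312.17248, 2023.
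\bibitem{bismut} J.-M. Bismut, ``An example of interaction between information and control: The transparency of a game,'' \emph{IEEE Trans. Automatic Control}, vol. 18, no. 5, 1973.
\bibitem{strongin} R. G. Strongin and Y. D. Sergeyev, \emph{Global Optimization with Non-Convex Constraints}. Kluwer, 2000.
\bibitem{pannocchia} G. Pannocchia, J. B. Rawlings, and S. J. Wright, ``Conditions under which suboptimal nonlinear MPC is inherently robust,'' \emph{Systems \& Control Letters}, vol. 60, no. 9, 2011.
\bibitem{bartlett} P. L. Bartlett, V. Maiorov, and R. Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Computation}, vol. 10, no. 8, 1998.
\bibitem{sain} M. K. Sain and J. L. Massey, ``Invertibility of linear time-invariant dynamical systems,'' \emph{IEEE Trans. Automatic Control}, vol. 14, no. 2, 1969.
\bibitem{siegelmann} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' \emph{J. Computer and System Sciences}, vol. 50, no. 1, 1995.
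\bibitem{koiran} P. Koiran, M. Cosnard, and M. Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoretical Computer Science}, vol. 132, 1994.
\bibitem{yao} A. C.-C. Yao, ``Coherent functions and program checkers,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1990.
\bibitem{arora} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{Proc. Int. Conf. Learning Representations}, 2018.
\bibitem{gv} A. Gabrielov and N. Vorobjov, ``Complexity of computations with Pfaffian and Noetherian functions,'' in \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}. Kluwer, 2004.
\end{thebibliography}

\end{document}
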